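# Shuffling the Noise: Central Differential Privacy against Curious Clients on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Skellam Quantization Mechanism (SQM) of Bao et al., $P$ clients securely evaluate a polynomial and perturb it with the sum of locally sampled noise shares. A coalition of $t$ clients can subtract its own shares, which multiplies its Rényi privacy loss by $\kappa=P/(P-t)$. What is this knowledge worth if the coordinates of the aggregate noise are secretly permuted before the noise is added?**

**The permutation leaves the output distribution unchanged, and the coalition still knows every value it contributed. We prove that its advantage nevertheless disappears. After a public random rotation of the query, shuffling the noise in blocks of length $B$ reduces the factor $\kappa$ to $1+O(\kappa^{3/2}\sqrt{\log B}/B)$. We also give a matching attack. As $\kappa$ grows, blocks much longer than $\kappa^{3/2}\sqrt{\log\kappa}$ give the privacy of a trusted curator, and much shorter blocks give no privacy at all.**

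## I. Introduction

In vertical federated learning, several clients hold different attributes of the same records. Bao et al. [1] showed how such clients can release a polynomial statistic with differential privacy (DP) and no trusted party. In their mechanism, SQM, each client quantizes her data and samples a share of Skellam noise. A secure multiparty computation (MPC) then evaluates the polynomial and adds the shares.

**Curious clients.** Against the server, SQM approaches the privacy-utility trade-off of the central Gaussian mechanism. A client knows her own share, so the client-observed bound in [1] carries an extra factor $P/(P-1)$. For $t$ colluding clients the factor is $\kappa=P/(P-t)$. It equals 2 when two companies collaborate, and $P$ when every client distrusts all the others together.

**Gaps.** There are two established remedies [2], [3]. The clients can inflate the noise variance by $\kappa$, or they can give up local sampling and run a sampling algorithm inside MPC. We know of no proof that local shares of total variance $\sigma^2$ can protect against their own authors as well as central noise of variance $\sigma^2$ does.

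**Our objective.** SQM has an option that protocols based on secure aggregation lack. Its noise passes through a general-purpose MPC, which can rearrange the coordinates before adding them. The coordinates are i.i.d., so this costs no accuracy. We determine when it helps privacy.

### A. Our solution

**Shuffling.** We rotate the query publicly and permute the aggregate noise secretly, within blocks of length $B$. The coalition's Rényi loss becomes at most $1+\omega$ times the central one, where $\omega=O(\kappa^{3/2}\sqrt{\log B}/B)$ (Theorem 1). This holds even if only one client is honest. An explicit version of the bound lowers the two-client factor from 2 to 1.11 for a $117\times117$ covariance matrix.

**The threshold.** If $B=o(\kappa^{3/2}\sqrt{\log\kappa})$, a simple test lets the coalition tell neighboring databases apart with probability tending to 1 (Theorem 2). So the block length required by Theorem 1 is optimal, including its logarithm.

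We prove both results for Gaussian shares and then transfer them to Skellam shares.

## II. Preliminaries

**Notations.** Unsubscripted norms are Euclidean and logarithms are natural. The density of $\mathcal N(0,sI)$ is $\varphi_s$. The letter $C$ denotes a positive absolute constant, which may change from line to line.

**Differential privacy.** Let $D_\alpha$ be the Rényi divergence of order $\alpha>1$. An observation satisfies $(\alpha,\tau)$-RDP if its laws on neighboring databases have $D_\alpha\le\tau$. It then satisfies $(\epsilon,\delta)$-DP with $\epsilon=\tau+\log(1/\delta)/(\alpha-1)$, and $\tau$ adds up under composition [4]. Adding $\mathcal N(0,\sigma^2I)$ to a function of sensitivity $\Delta$ gives $\tau=\alpha\rho$, where
$$\rho=\Delta^2/(2\sigma^2).$$

**Secure multiparty computation.** As in [1], MPC is a black box that reveals only its output. For $t<P/2$, the BGW protocol [5] realizes it perfectly. For larger $t$ one uses a cryptographic protocol, and the guarantees become computational.

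**Skellam noise.** $\mathrm{Sk}(\mu)$ is the difference of two independent Poisson variables of mean $\mu$. Its variance is $2\mu$, and the family is closed under summation.

**Random rotations.** We use a public random orthogonal $d\times d$ matrix $O$ with the following property. For each fixed $v$ there are weights $\nu_i\in[0,\theta/d]$, summing to 1, such that
$$\mathbb E\,e^{\langle Ov,z\rangle}\le\exp\Big(\tfrac12\|v\|^2\sum_i\nu_iz_i^2\Big)\quad\text{for all }z.\tag{1}$$
Our default is a uniformly random (Haar) matrix, for which $\theta=1$.

A faster choice is $O=DWD'/\sqrt d$, where $W$ is a Walsh–Hadamard matrix and $D,D'$ are diagonal with independent random signs [6], [7]. Put $\theta=2\log(2d/\delta_1)$. By Hoeffding's inequality, $\|WD'v\|_\infty^2\le\theta\|v\|^2$ except with probability $\delta_1$. Given any such $D'$, (1) holds. For this choice, our RDP bounds are conditional on such a $D'$, which adds $\delta_1$ to the final $\delta$.

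Both choices satisfy, unconditionally,
$$\mathbb E\sum_i(Ov)_i^4\le3\|v\|^4/d.\tag{2}$$

## III. Problem Formulation

The columns of a database $\mathbf X$ are partitioned among $P$ clients. Let $F(\mathbf X)\in\mathbb Z^d$ be the quantized polynomial that SQM evaluates. We fix the rounding coins and assume that $\|F(\mathbf X)-F(\mathbf X')\|\le\Delta$ for all neighbors and all values of the coins. By convexity, privacy bounds for fixed coins also hold for random coins. The goal is to estimate $F(\mathbf X)$ without bias and with variance $\sigma^2$ per coordinate.

Padding $F$ with zeros changes neither $\Delta$ nor this goal. Hence $d$ can be made as large as we wish, at a cost in computation only.

### A. Privacy Requirements

All parties are semi-honest. A coalition consists of the server and $t$ clients, where $1\le t<P$. Its *view* contains the public randomness, its members' randomness and the output of the MPC. We compare its views on neighbors that agree on the coalition's own columns. Following [1], we call the resulting guarantee *client-observed* RDP, and write $\tau_{\rm client}$ for its parameter.

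The benchmark is the central value $\alpha\rho$ for the same $\Delta$. (In [1], clients and server also have different neighbor relations. That difference only changes $\Delta$.)

**A baseline solution.** Adding Gaussian shares of variance $\sigma^2/P$ gives $\tau_{\rm client}=\kappa\alpha\rho$. The next statement, for real-valued queries, shows that other share distributions cannot do better. Some randomness has to be hidden from the coalition.

**Proposition 1.** *Suppose the output is $OF(\mathbf X)+N$, where $N=\sum_jf_j(w,Z_j)$ and $\mathbb E\|N\|^2\le d\sigma^2$. Here $Z_j$ is known to client $j$, the hidden variable $w$ takes at most $2^{bd}$ values, and $O,w,Z_1,\dots,Z_P$ are independent. Assume that $N$ has a positive smooth density given any $t$ of the $Z_j$. Then for some coalition and some unit vector $e$, the views for $F(\mathbf X)-F(\mathbf X')=\Delta e$ satisfy*
$$\liminf_{\Delta\to0}\ D_2/(2\rho)\ \ge\ \kappa\,4^{-b}.$$

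## IV. Proposed Solution

All proofs are in the Appendix. Let $B\ge2$ divide $d$, split the coordinates into blocks of length $B$, and put $L=\log(4B)$. A *block permutation* is a permutation matrix that maps each block to itself.

**Algorithm 1: SQM with shuffled noise**

*Input:* quantized polynomial $F$; noise scale $\sigma$; block length $B$; precision $\Gamma\ge d$.

1. Draw a public rotation $O$. Round the entries of $\Gamma O$ to the nearest integers to obtain $U$.
2. Each client $j$ privately samples $Z_j\sim\mathrm{Sk}^d(\Gamma^2\sigma^2/(2P))$.
3. Each client $j\le t+1$ privately samples a uniform block permutation $\Pi_j$.
4. Using MPC, the clients compute and reveal $Y=UF(\mathbf X)+\Pi\sum_jZ_j$, where $\Pi=\Pi_{t+1}\cdots\Pi_1$.

*Output:* $U^{-1}Y$.

At least one $\Pi_j$ comes from outside the coalition. So $\Pi$ is uniform and independent of the coalition's randomness.

### A. Shuffling Gaussian Shares

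In the *Gaussian version* of Algorithm 1, $U=O$ and $Z_j\sim\mathcal N(0,\sigma^2I/P)$. Its output is distributed exactly as $F(\mathbf X)+\mathcal N(0,\sigma^2I)$.

**Theorem 1** (Privacy guarantees)**.** *Let $\alpha>1$ and $s=\theta\alpha^2\rho/d$. The Gaussian version satisfies client-observed RDP with $\tau_{\rm client}=\alpha\rho(1+\omega)$ in each of the following cases.*

*(a) If $18s\kappa^{3/2}L\le1$, one may take*
$$\omega=\frac{6\theta(\kappa-1)\sqrt\kappa\,L^2}{B}+12\kappa s.$$

*(b) If $12s\kappa\max(\sqrt\kappa,L^4)\le1$, one may take*
$$\omega=\frac{C\theta\kappa^{3/2}\sqrt L}{B}+12\kappa s.$$

Part (a) has explicit constants, and part (b) gives the optimal block length. The conditions on $s$ can always be met by padding.

**Challenge.** The coalition knows the exact multiset of its contributions to each block. An unusually large contribution can be recognized in the output, so its coordinate is protected by little more than the honest shares. The rotation stops the difference between two databases from concentrating on such coordinates. But this difference then moves every coordinate at once, whereas amplification by shuffling [8], [9] concerns a change in a single message.

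**Main idea.** The rotation is independent of the noise. This reduces the finite shift to an infinitesimal one, through the following form of Wang's shift Harnack argument [10] (see also [11]).

**Lemma 1.** *Let $(N,a)$ have a positive smooth density $f$ with $\nabla_Nf$ integrable. Let $O$ be independent of $(N,a)$, let $u=Ov$, and let $Q_r$ be the law of $(O,a,N+ru)$. Put $S=-\langle u,\nabla_N\log f(N,a)\rangle$. If $\mathbb E e^{\lambda S}\le e^{\lambda^2\rho'}$ for all $\lambda\in[\alpha-1,\alpha]$, then $D_\alpha(Q_1\|Q_0)\le\alpha\rho'$.*

In effect, the coalition holds an unordered copy of each noise block, blurred at scale $\sigma/\sqrt\kappa$. At this scale the block occupies about $\sqrt{\kappa L}$ cells. The main step is to show that each cell leaks only a constant amount, however many coordinates it contains.

**Lemma 2.** *Let $x\sim\mathcal N(0,(\kappa-1)I_B)$ and $g\sim\mathcal N(0,I_B)$ be independent. Let $a$ be a uniformly random rearrangement of $x+g$, and let $h=\mathbb E[g\mid x,a]$. Then*

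*(a) $\log\mathbb E e^{c\|h\|^2}\le6c\sqrt\kappa L^2$ for $0\le c\le1/(6\sqrt\kappa L)$;*

*(b) $\log\mathbb E e^{c\|h\|^2}\le Cc\sqrt{\kappa L}$ for $0\le c\le\min(\kappa^{-1/2},L^{-4})$.*

Without the rearrangement we would have $h=g$, and $\|h\|^2$ would be about $B$.

### B. An Attack on Short Blocks

Let $B^*=\kappa^{3/2}\sqrt{\log\kappa}$.

**Theorem 2** (Attack)**.** *Let $\kappa$ exceed a sufficiently large absolute constant, let $B\le B^*$, and let $\|F(\mathbf X)-F(\mathbf X')\|=\Delta$. In the Gaussian version, with either rotation, the coalition can test $\mathbf X$ against $\mathbf X'$ with both error probabilities at most*
$$\frac C\rho\Big(\frac B{B^*}+\kappa^{-3/4}\Big)+\frac{12\kappa\rho}{d}.$$

The test does not try to recover the permutation. It compares each output coordinate with all of the coalition's values in that block, using an oscillating kernel. False matches nearly cancel, and true matches add up.

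**Corollary 1** (Threshold)**.** *Fix $\alpha$ and $\rho$, use Haar rotations, and let $\kappa\to\infty$ with $d/\kappa\to\infty$. If $B/B^*\to\infty$, then $\tau_{\rm client}\le(1+o(1))\alpha\rho$. If $B/B^*\to0$, then the views on any neighbors that attain the sensitivity have total variation distance tending to 1.*

### C. Shuffling Skellam Shares

**Lemma 3.** *The output of Algorithm 1 is unbiased, with covariance at most $\sigma^2(1-d/(2\Gamma))^{-2}I$. Let*
$$\delta_0=Cd\sqrt P\,(1+\Delta)/(\Gamma\sigma).$$
*If the Gaussian version satisfies client-observed $(\epsilon,\delta)$-DP, then Algorithm 1 satisfies client-observed $(\epsilon,\delta+(1+e^\epsilon)\delta_0)$-DP. Theorem 2 holds for Algorithm 1 with $\delta_0$ added to the error bound.*

Doubling $\Gamma$ halves $\delta_0$ and costs one more bit per field element. Reducing $Y$ modulo the field size is post-processing.

## V. Applications

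### A. Principal Component Analysis

For records with $n$ attributes and norm at most 1, SQM computes the matrix $\hat{\mathbf X}^T\hat{\mathbf X}$ from data scaled by $\gamma$ and rounded. Here $d=n^2$. Each rounded record has norm at most $\gamma+\sqrt n$, so replacing one gives $\Delta\le\sqrt2(\gamma+\sqrt n)^2$.

For the central mechanism, the best order in the conversion of Section II satisfies $\alpha^2\rho=\epsilon+\log(1/\delta)$. Thus $\alpha^2\rho\le20$ covers $\epsilon\le8$ at $\delta=10^{-5}$. Table I evaluates Theorem 1(a) in this range, for two of the dimensions used in [1]. The entries are proved bounds, and we report no experiments.

TABLE I: Bounds on $\tau_{\rm client}/(\alpha\rho)$ for $\kappa=2$ and $B=d$.

| $n$ | $d$ | Rotation | Unshuffled | Shuffled |
|---|---|---|---|---|
| 117 | 13689 | Haar | 2 | 1.11 |
| 800 | $2^{20}$ (padded) | Haar | 2 | 1.003 |
| 800 | $2^{20}$ (padded) | Hadamard, $\delta_1=10^{-9}$ | 2 | 1.17 |

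### B. Logistic Regression

Here $F$ is a sum of polynomial approximations to gradients, padded if necessary. Using fresh rotations, shares and permutations in each of $k$ rounds gives $\tau_{\rm client}=k\alpha\rho(1+\omega)$ for the Gaussian version, by composition. As in [1], the clients know the batches, so this bound includes no amplification by subsampling.

### C. Discussions

**On complexities.** If $B$ is a power of two, a client can input each block of her permutation as the settings of fewer than $B\log_2B$ switches [12]. A switch costs one multiplication. Hence $Y$ is still a polynomial in the clients' private inputs. The shuffle adds at most $(t+1)\log_2B$ multiplications per coordinate, all independent of the data. The rotation is a public linear map and needs no communication. It takes $O(d^2)$ local operations for a Haar matrix. For a Hadamard matrix, with $\Gamma/\sqrt d$ an integer, it takes $O(d\log d)$.

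**On hidden randomness.** By Proposition 1, a constant factor at all sensitivities requires $\frac12\log_2\kappa-O(1)$ hidden bits per coordinate. Just above the threshold, $\Pi$ contains $(\frac32+o(1))\log_2\kappa$ bits per coordinate, which is within a factor $3+o(1)$ of this bound.

**On the threat model.** The coalition's own shares protect the data, so they must be sampled correctly. We claim nothing against clients who deviate from the protocol.

## VI. Related Work

**Distributed noise generation.** Summing local shares goes back to Dwork et al. [13]. Discrete versions appear in [7], [14], and [1] brings them to vertically partitioned data. The benchmark [2] and the survey [3] describe the resulting loss under collusion.

Samplers that run inside MPC [13], [15]–[17] avoid this loss, and several tolerate malicious parties. Central accuracy was therefore known to be feasible. Our contribution is that locally sampled shares attain it after a permutation, together with the threshold at which they do.

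The closest idea is the oblivious noise of Byrd et al. [18]. Each client there selects blindly between two noise terms offered by every other client. They evaluate the remaining collusion attacks empirically, and do not prove that the central privacy level is attained.

**Amplification by shuffling.** In the shuffle model [8], [9], the permuted objects are the users' reports. Here they are independent of the data. One step of Lemma 2 uses the privacy blanket of Balle et al. [19].

**Permutation mixtures.** Given $x$, the vector $a$ in Lemma 2 follows a Gaussian permutation mixture. Han and Niles-Weed [20] and Liang and Han [21] bound the $\chi^2$ divergence between such mixtures and their i.i.d. approximations. We need a different quantity, the exponential moment of the squared score. Our bound uses a counting argument from universal coding [22] and the lattice form of Gaussian convolution [23].

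## VII. Conclusion

A secret permutation of the aggregate noise removes the advantage that curious clients have in SQM. Blocks of length about $\kappa^{3/2}\sqrt{\log\kappa}$ are necessary and sufficient for this. It remains open whether several independent shuffles allow shorter blocks, and whether an equally simple scheme attains the bound of Proposition 1.

## References

[1] E. Bao, F. Wei, Y. Yang, X. Xiao, T. Pang, and C. Du, "Towards learning on vertically partitioned data with distributed differential privacy," in *ICDE*, 2025.

[2] Y. Fu and T. Wang, "Benchmarking secure sampling protocols for differential privacy," in *CCS*, 2024.

[3] F. Capano, J. Böhler, and B. Weggenmann, "SoK: Enhancing cryptographic collaborative learning with differential privacy," arXiv:2601.09460, 2026.

[4] I. Mironov, "Rényi differential privacy," in *CSF*, 2017.

[5] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," in *STOC*, 1988.

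[6] N. Ailon and B. Chazelle, "Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform," in *STOC*, 2006.

[7] P. Kairouz, Z. Liu, and T. Steinke, "The distributed discrete Gaussian mechanism for federated learning with secure aggregation," in *ICML*, 2021.

[8] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," in *SODA*, 2019.

[9] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," in *EUROCRYPT*, 2019.

[10] F.-Y. Wang, "Integration by parts formula and shift Harnack inequality for stochastic equations," *Ann. Probab.*, 2014.

[11] J. Altschuler and S. Chewi, "Shifted composition II: Shift Harnack inequalities and curvature upper bounds," arXiv preprint.

[12] A. Waksman, "A permutation network," *J. ACM*, 1968.

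[13] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *EUROCRYPT*, 2006.

[14] N. Agarwal, P. Kairouz, and Z. Liu, "The Skellam mechanism for differentially private federated learning," in *NeurIPS*, 2021.

[15] J. Champion, A. Shelat, and J. Ullman, "Securely sampling biased coins with applications to differential privacy," in *CCS*, 2019.

[16] C. Wei, R. Yu, Y. Fan, W. Chen, and T. Wang, "Securely sampling discrete Gaussian noise for multi-party differential privacy," in *CCS*, 2023.

[17] M. Kii, A. Ichikawa, and T. Miura, "Lightweight two-party secure sampling protocol for differential privacy," *PoPETs*, 2025.

[18] D. Byrd, V. Mugunthan, A. Polychroniadou, and T. Balch, "Collusion resistant federated learning with oblivious distributed differential privacy," arXiv:2202.09897, 2022.

[19] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *CRYPTO*, 2019.

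[20] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[21] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584, 2025.

[22] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, 1987.

[23] C. Peikert, "An efficient and parallel Gaussian sampler for lattices," in *CRYPTO*, 2010.

[24] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[25] A. Dembo, T. Cover, and J. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.

## Appendix

### A. Proof of Lemma 1

Let $G$ be a measurable function bounded above and away from zero. For $r\in[0,1]$ put
$$\lambda=\alpha-r,\qquad p=\frac{\lambda}{\alpha-1},\qquad\Psi(r)=\frac1p\log\mathbb E_{Q_r}G^p .$$
The density of $Q_r$ is continuously differentiable in $r$ as an element of $L^1$. Its logarithmic derivative $S_r$ has, under $Q_r$, the law of $S$. Let $\tilde Q$ be the probability measure proportional to $G^pQ_r$. Since $p'/p=-1/\lambda$,
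$$\Psi'(r)=\frac{\lambda\,\mathbb E_{\tilde Q}S_r-\mathrm{KL}(\tilde Q\|Q_r)}{p\lambda}\le\frac{\log\mathbb Ee^{\lambda S}}{p\lambda}\le(\alpha-1)\rho'.$$
The first inequality is the Donsker–Varadhan inequality. Integrating over $r$ gives
$$\mathbb E_{Q_1}G\le e^{(\alpha-1)\rho'}\|G\|_{L^{\alpha/(\alpha-1)}(Q_0)}.$$
By duality, $\|dQ_1/dQ_0\|_{L^\alpha(Q_0)}\le e^{(\alpha-1)\rho'}$. This is the claim. ∎

### B. Proof of Lemma 2

We first work with a fixed $x\in\mathbb R^n$, where $n\le B$, and define $g,a,h$ as in the lemma. The density of $a$ is
$$p_x(a)=\frac1{n!}\sum_\Pi\varphi_1(\Pi a-x),\qquad\text{and}\qquad h=\nabla_x\log p_x(a).\tag{3}$$
Gaussian concentration and the bound $\mathbb E\|g\|_\infty\le\sqrt{2L}$ give
$$\log\mathbb Ee^{y\|g\|_\infty}\le y\sqrt{2L}+y^2/2\qquad(y\ge0).\tag{4}$$

*Step 1: an envelope.* We construct $q\ge0$ with $\int q\le1$ such that
$$\sup_{x'}p_{x'}(a)\le q(a)e^{k(a)},\qquad k(a)=3L+(2L)^{3/2}\|a\|_\infty/\pi.\tag{5}$$
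Let $\ell=\pi/\sqrt{2L}$. For $s\in\{\frac14,\frac12\}$ and any real $y$, Poisson summation gives
$$\Big|\ell\sum_{z\in\ell\mathbb Z}\varphi_s(z-y)-1\Big|\le2\sum_{r\ge1}e^{-4sLr^2}\le\eta:=\frac2{4B-1}.$$
Sum the identity
$$\varphi_{1/2}(a-z)\,\varphi_{1/2}(z-x')=\varphi_1(a-x')\,\varphi_{1/4}\big(z-\tfrac{a+x'}2\big)$$
over $z\in(\ell\mathbb Z)^n$, and average over the rearrangements of $a$. With $q_z(a)=\frac1{n!}\sum_\Pi\varphi_{1/2}(\Pi a-z)$, we obtain
$$p_{x'}(a)\le\Big(\frac{1+\eta}{1-\eta}\Big)^n\sup_zq_z(a)\le e^2\sup_zq_z(a).$$

Let $j=1+\lfloor\|a\|_\infty/\ell\rfloor$. Clipping the entries of $z$ to $[-j\ell,j\ell]$ cannot decrease $q_z(a)$. The probability density $q_z$ depends only on the multiset of entries of $z$. The family $\mathcal Z_j$ of such multisets within $[-j\ell,j\ell]$ has at most $(B+1)^{2j}$ members. Define
$$q=\sum_{i\ge1}2^{-i}(B+1)^{-2i}\sum_{z\in\mathcal Z_i}q_z.$$
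Then $\int q\le1$. Since $2(B+1)^2\le e^{2L}$, we have $p_{x'}(a)\le e^{2+2Lj}q(a)$. As $L\ge2$, this proves (5).

*Step 2: part (a).* By Jensen's inequality,
$$p_{x+z}(a)/p_x(a)=\mathbb E\big[e^{\langle z,g\rangle-\|z\|^2/2}\mid a\big]\ge e^{\langle z,h\rangle-\|z\|^2/2}.$$
Taking $z=h$ and using (5) gives $\|h\|^2\le2\log(q(a)/p_x(a))+2k(a)$. For $0\le c\le1/4$ we have $\mathbb E(q/p_x)^{4c}\le1$. Cauchy–Schwarz therefore yields
$$\mathbb Ee^{c\|h\|^2}\le\big(\mathbb Ee^{4ck(a)}\big)^{1/2}.\tag{6}$$
The same argument applies when $x$ is random. In the setting of the lemma, $a\sim\mathcal N(0,\kappa I_B)$, so (4) and (6) give
$$\log\mathbb Ee^{c\|h\|^2}\le6cL+\frac8\pi c\sqrt\kappa L^2+\frac{32}{\pi^2}c^2\kappa L^3.$$
Part (a) follows because $L\ge\log8$ and $6/\log8+8/\pi+32/(6\pi^2)<6$.

*Step 3: a single cell.* Fix $x\in[-\frac12,\frac12]^n$. We show that
$$\mathbb Ee^{c\|h\|^2}\le e^{Cc}\qquad(0\le c\le L^{-4}).\tag{7}$$
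The density of every $x_l+g_l$ is at least $m(z)=\varphi_1(|z|+\frac12)$. Let $m_0=\int m$. We may thus regard each observation as drawn from $m/m_0$ with probability $m_0$, independently.

Fix $i$. Reveal which of the other observations were not drawn from $m/m_0$, together with their values. By Jensen's inequality, this can only increase the second moment of the posterior mean of $g_i$. There remain $K\sim1+\mathrm{Bin}(n-1,m_0)$ values $z_1,\dots,z_K$ in random order, one of which is $x_i+g_i$.

Put $r_l=\varphi_1(z_l-x_i)/m(z_l)\ge1$. Given $K$, these values have density $(m_0/K)\sum_lr_l$ with respect to $M=(m/m_0)^{\otimes K}$. The posterior mean of $g_i$ is $\sum_l(z_l-x_i)r_l/\sum_lr_l$. Its second moment is
$$\frac{m_0}K\,\mathbb E_M\frac{\big(\sum_l(z_l-x_i)r_l\big)^2}{\sum_lr_l}\le\frac1K\int\frac{(z-x_i)^2\varphi_1(z-x_i)^2}{m(z)}\,dz\le\frac CK.$$
Here we used $\sum_lr_l\ge K$, and the fact that the terms $(z_l-x_i)r_l$ are independent and centered under $M$. Since $\mathbb E[1/K]\le1/(m_0n)$, summing over $i$ gives $\mathbb E\|h\|^2\le C$.

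Next let $c_1=1/(4L^2)$. Since $\|a\|_\infty\le\frac12+\|g\|_\infty$, (4) and (6) give $\mathbb Ee^{c_1\|h\|^2}\le C$. For $c\le L^{-4}\le c_1$, comparing power series yields
$$\mathbb Ee^{c\|h\|^2}\le1+c\,\mathbb E\|h\|^2+(c/c_1)^2\,\mathbb Ee^{c_1\|h\|^2}\le1+Cc.$$
This proves (7). By translation, (7) holds whenever the entries of $x$ lie in one interval of length 1.

*Step 4: part (b).* Fix $x\in\mathbb R^B$ and group the indices by $\lfloor x_i\rfloor$. There are at most $2\|x\|_\infty+2$ groups. Let $h'$ be the posterior mean of $g$ given the multiset of observations in each group separately. Then $h=\mathbb E[h'\mid a]$, and the groups are independent. Jensen's inequality and (7) give
$$\mathbb E\big[e^{c\|h\|^2}\mid x\big]\le e^{Cc(\|x\|_\infty+1)}.$$
Averaging over $x$ with (4) bounds $\log\mathbb Ee^{c\|h\|^2}$ by $C(c\sqrt{\kappa L}+c^2\kappa)$. For $c\le\kappa^{-1/2}$, the second term is at most the first. ∎

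### C. Proof of Theorem 1

Rescale so that $\sigma=1$. Let $A$ be the sum of the coalition's shares and $H$ the sum of the other shares. Their coordinates have variances $1-1/\kappa$ and $1/\kappa$. Given $A$, the rest of the coalition's randomness is independent of $(O,Y)$, with a law that does not depend on the data. So the view is equivalent to $(O,A,Y)$. Put
$$N=\Pi(A+H),\qquad a=\frac{\kappa A}{\sqrt{\kappa-1}},\qquad x=\sqrt{\kappa-1}\,N,\qquad g=\Pi a-x.$$
The vectors $A+H$ and $A/\sqrt{\kappa-1}-\sqrt{\kappa-1}\,H$ are independent standard Gaussians. Applying $\Pi$ to them gives $N$ and $g$. Hence $N$, $g$ and $\Pi$ are independent, and $a=\Pi^{-1}(x+g)$.

The blocks are thus independent copies of the setting of Lemma 2. Write $h\in\mathbb R^d$ for the concatenation of their posterior means. The density of $(N,a)$ is $f=\varphi_1(N)\prod_{\rm blocks}p_x(a)$, so by (3),
$$-\nabla_N\log f=N-\sqrt{\kappa-1}\,h.$$
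Let $v=F(\mathbf X)-F(\mathbf X')$. After subtracting $OF(\mathbf X')$ from $Y$, the two views are $Q_1$ and $Q_0$ of Lemma 1.

Fix $\lambda\in[\alpha-1,\alpha]$, and put $s_i=\lambda^2\rho\nu_i$ and $\bar s=\theta\lambda^2\rho/d$. Then $\sum_is_i=\lambda^2\rho$ and $s_i\le\bar s\le s\le1/(12\kappa)$. Averaging over $O$ by (1) gives
$$\mathbb Ee^{\lambda S}\le\mathbb E\exp\sum_is_i\big(N_i-\sqrt{\kappa-1}\,h_i\big)^2\le\mathbb Ee^{T_1+T_2+T_3},$$
where
$$T_1=\sum_is_iN_i^2,\qquad T_2=-2\sqrt{\kappa-1}\sum_is_iN_ih_i,\qquad T_3=\bar s(\kappa-1)\|h\|^2.$$
By Hölder's inequality, $\log\mathbb Ee^{\lambda S}\le\sum_j\frac13\log\mathbb Ee^{3T_j}$. We use the bound $\log\mathbb Ee^{cN_i^2}\le c+2c^2$, valid for $0\le c\le1/4$. For the first term it gives
$$\tfrac13\log\mathbb Ee^{3T_1}\le\lambda^2\rho(1+6s).$$
For the second, $h$ is a conditional expectation of $g$, and $g$ is independent of $N$. So $\mathbb E[e^{3T_2}\mid N]\le\exp(18(\kappa-1)\sum_is_i^2N_i^2)$, and
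$$\tfrac13\log\mathbb Ee^{3T_2}\le12(\kappa-1)s\,\lambda^2\rho.$$
For the third, apply Lemma 2 to each of the $d/B$ blocks with $c=3\bar s(\kappa-1)$. The hypotheses of the theorem put $c$ in the required ranges. We obtain
$$\tfrac13\log\mathbb Ee^{3T_3}\le\frac{\lambda^2\rho\,\theta(\kappa-1)}B\cdot\begin{cases}6\sqrt\kappa L^2&\text{in case (a),}\\ C\sqrt{\kappa L}&\text{in case (b).}\end{cases}$$
The three bounds sum to at most $\lambda^2\rho(1+\omega)$, and Lemma 1 completes the proof. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Keep the notation above and let $u=Ov$, so that $\|u\|^2=2\rho$. The coalition knows $y=Y-OF(\mathbf X')=N+\chi u$, where $\chi=1$ under $\mathbf X$ and $\chi=0$ under $\mathbf X'$.

Let $I=\{i:|u_i|\le\kappa^{-1/2}\}$. We have $\sum_{i\notin I}u_i^2\le\kappa\sum_iu_i^4$. By (2) and Markov's inequality, $\sum_{i\in I}u_i^2\ge\rho$ except with probability $12\kappa\rho/d$. Fix such an $O$.

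*The statistic.* Let $R=\frac12\sqrt{\log\kappa}$, and let $f_A$ be the density of $A_1$. On $[-R,R]$ we have $f_A\ge\kappa^{-1/4}/C$. Define
$$\beta(z)=(1-|z|/R)_+,\qquad w=\beta/f_A,\qquad\psi(z)=\int_1^2\sin(r\sqrt\kappa z)\,dr.$$
We will use the following elementary facts:

- $\mathbb Ew(A_1)=R$ and $\mathbb Ew(A_1)^2\le CR\kappa^{1/4}$.
- $|\psi(z)|\le\min(1,2/(\sqrt\kappa|z|))$.
- The Fourier transform $\hat\beta(\xi)=2(1-\cos R\xi)/(R\xi^2)$ lies in $[0,4/(R\xi^2)]$.

The coalition computes
$$T=\sum_{i\in I}\ \sum_{l\text{ in the block of }i}u_iV_{il},\qquad V_{il}=w(A_l)\,\psi(y_i-A_l).$$
Permuting $A$ within blocks does not change $T$. In the analysis we may therefore assume that $y_i=A_i+H_i+\chi u_i$.

*Mean.* For $l\ne i$, the Gaussian characteristic function gives
$$\mathbb EV_{ii}=R\int_1^2e^{-r^2/2}\sin(r\sqrt\kappa\,\chi u_i)\,dr,$$
$$\mathbb EV_{il}=\int_1^2\hat\beta(r\sqrt\kappa)\,e^{-r^2\kappa/2}\sin(r\sqrt\kappa\,\chi u_i)\,dr.$$
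If $\chi=0$, then $\mathbb ET=0$. If $\chi=1$, the arguments of the sines lie in $[-2,2]$. So every $u_i\mathbb EV_{il}$ is nonnegative, and the diagonal terms alone give $\mathbb ET\ge R\sqrt\kappa\,\rho/C$.

*Variance.* The following bounds hold for both values of $\chi$. The diagonal terms are independent, and their sum has variance at most $C\rho R\kappa^{1/4}$.

Let $i\in I$ and $|z|\le R$. Within distance $1/R$ of $z$, the density of $y_i$ is at most $e^2\varphi_1(z)\le Cf_A(z)$. At larger distances, $\psi(y_i-z)^2\le4R^2/\kappa\le Cf_A(z)/\sqrt\kappa$. Since $\int\psi^2\le C/\sqrt\kappa$, it follows that $\mathbb E\psi(y_i-z)^2\le Cf_A(z)/\sqrt\kappa$. For $l\ne i$, this bound and the Fourier transforms above give
$$\mathbb EV_{il}^2\le\frac{CR}{\sqrt\kappa},\qquad|\mathbb E[V_{il}\mid y_i]|\le\frac4{R\kappa},\qquad|\mathbb E[V_{il}\mid A_l]|\le w(A_l)e^{-\kappa/2}.$$

Write $V_{il}-\mathbb EV_{il}$ as the sum of its two centered conditional means and a remainder. Multiply by $u_i$ and sum over $l\neq i$. This gives three sums.

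- Remainders for different unordered pairs $\{i,l\}$ are orthogonal. Their sum has variance at most $C\rho BR/\sqrt\kappa$.
- The conditional means given $y_i$, grouped by $i$, are independent. Their sum has variance at most $C\rho B^2/(R\kappa)^2$.
- The conditional means given $A_l$, grouped by $l$, are independent. By Cauchy–Schwarz within each block, their sum has variance at most $C\rho B^2e^{-\kappa}R\kappa^{1/4}\le C\rho R\kappa^{1/4}$.

Since $B\le B^*=2R\kappa^{3/2}$, we conclude that
$$\frac{\operatorname{Var}T}{(R\sqrt\kappa\rho)^2}\le\frac C\rho\Big(\kappa^{-3/4}+\frac B{B^*}\Big).$$
The coalition compares $T$ with half of the lower bound on its mean under $\mathbf X$. Chebyshev's inequality gives the stated error. ∎

*Proof of Corollary 1.* Suppose that $B=rB^*$ with $r\to\infty$. Then $L\le\log r+C\log\kappa$, so $\kappa^{3/2}\sqrt L/B\to0$. Also $d\ge B\ge\kappa^{3/2}$ eventually, so
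$$s\kappa\max(\sqrt\kappa,L^4)\le\alpha^2\rho\max(\kappa^{3/2},B^{2/3}L^4)/B\to0.$$
Theorem 1(b) now gives $\omega\to0$. The second claim is immediate from Theorem 2. ∎

### E. Proof of Lemma 3

The matrix $U-\Gamma O$ has operator norm at most $d/2$. The noise is centered, with covariance $\Gamma^2\sigma^2I$. These two facts give the claim on utility.

For privacy, the view is again equivalent to $(O,A,Y)$. The coordinates of $A$ and $H$ are Skellam variables with standard deviation at least $\varsigma=\Gamma\sigma/\sqrt P$. Let $A',H'$ be independent Gaussian vectors with the same variances, and let $\lfloor\cdot\rceil$ denote rounding. All distances below are in total variation.

A sum of independent indicators with standard deviation $\varsigma'$ is within $C/\varsigma'$ of the rounded Gaussian with the same mean and variance [24, Theorem 7.1]. The same holds for $\mathrm{Sk}(\mu)$, since it is the limit of $\mathrm{Bin}(n,\mu/n)+\mathrm{Bin}(n,1-\mu/n)-n$. Shifting $H_i'$ by at most $1/2$ changes its law by at most $1/\varsigma$. So $(A_i,A_i+H_i)$ is within $C/\varsigma$ of $(\lfloor A_i'\rceil,\lfloor A_i'+H_i'\rceil)$.

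Now add independent uniform variables on $(-\frac12,\frac12)$ to all coordinates of $A$ and $Y$. Rounding undoes this step, so the view is equivalent to the old one. For the rounded Gaussian pair, the step produces the density of $(A'_i,A'_i+H'_i)$ averaged over unit squares. Averaging changes a density by at most the sum of the $L^1$ norms of its partial derivatives, which here is at most $C/\varsigma$.

Summing over coordinates, the modified view with $UF(\mathbf X')$ subtracted is within $Cd/\varsigma$ of
$$\big(O,\ A',\ \Pi(A'+H')+\chi Uv\big).$$
Finally, $\|Uv-\Gamma Ov\|\le d\Delta/2$. Conditioning on $(O,A',\Pi)$ shows that replacing $Uv$ by $\Gamma Ov$ costs at most $d\Delta/\varsigma$. After division by $\Gamma$, the result is the view in the Gaussian version. The total distance is at most $\delta_0$ under each database, which proves both remaining claims. ∎

### F. Proof of Proposition 1

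Given $w$, the summands of $N$ are independent. Hence
$$\sum_j\mathbb E\operatorname{tr}\operatorname{Cov}(f_j(w,Z_j)\mid w)\le d\sigma^2.$$
Let the coalition consist of the $t$ clients with the largest terms, and let $Z$ collect their randomness. The other terms sum to at most $d\sigma^2/\kappa$. Write $\mathsf h$ for differential entropy. Gaussians maximize it at a given total variance, so
$$\mathsf h(N\mid Z)\le\mathsf h(N\mid Z,w)+bd\log2\le\frac d2\log\frac{2\pi e\,\sigma^24^b}\kappa.$$

Let $f$ be the density of $N$ given $Z$. Stam's inequality [25] states that $\int\|\nabla f\|^2/f\ge2\pi e\,d\exp(-2\mathsf h(f)/d)$. By Jensen's inequality,
$$\mathbb E\|\nabla\log f(N)\|^2\ge d\kappa4^{-b}/\sigma^2.$$
Thus some standard basis vector $e_i$ satisfies $\mathbb E\langle Oe_i,\nabla\log f(N)\rangle^2\ge\kappa4^{-b}/\sigma^2$. For the shift $\Delta e_i$,
$$\exp(D_2)-1\ge\mathbb E\int\frac{(f(y-\Delta Oe_i)-f(y))^2}{f(y)}\,dy.$$
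Fatou's lemma now gives $\liminf_{\Delta\to0}D_2/\Delta^2\ge\kappa4^{-b}/\sigma^2$. Since $2\rho=\Delta^2/\sigma^2$, the claim follows. ∎
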